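\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{insight}{Managerial insight}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\varepsilon}
\def\cS{\mathcal{S}}

\begin{document}

\title{The restricted Erlang-R queue with visit-dependent times:\\ A sharp limit on two-fold square-root staffing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the restricted Erlang-R model with holding, $s$ nurses and $n\ge s$ beds can both be used almost fully in large systems. We ask how much of this survives when the mean service and content times may differ from visit to visit, while arrivals stay Poisson, durations stay exponential and service stays first-come-first-served. Let $R_1$ and $R_2$ be the offered service and content loads. A simple drift argument gives stability if $R_1/s+R_2/n<1$. We prove that this condition cannot be improved. For every needy fraction $r\in(0,1)$ and every $\alpha>0$ we construct one care pathway under which the system, whatever its size, is unstable when $R_1/s+R_2/n>1+\alpha$. Two-fold square-root staffing can therefore be unstable in all large systems, for every choice of the safety parameters. To guarantee stability by enlarging both resources in proportion, one needs the factor $2-r$. The pathway is a worst case, with very many visits of very different lengths.
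\end{abstract}

\section{Introduction}

Staffing rules for service systems usually start from the offered load and add a margin of lower order. This is convenient, since the offered load depends only on a few averages. In a hospital ward, however, a patient holds one resource, a bed, while she repeatedly asks for another, a nurse. Waiting for a nurse then consumes bed capacity, and a shortage of beds can leave nurses idle. In this paper we determine how much capacity this interaction can destroy.

\medskip\noindent
\textbf{The restricted Erlang-R model.}
Van Leeuwaarden, Mathijsen, Sloothaak \& Yom-Tov \cite{LMSY} model a ward with $s$ nurses and $n$ beds. An admitted patient alternates between being \emph{needy}, when she waits for a nurse or is served by one, and being \emph{content}. In the variant with holding, which is the one we study, arrivals who find no free bed queue outside. Let $R_1$ and $R_2$ be the offered service and content loads, and let $r=R_1/(R_1+R_2)$ be the needy fraction. The staffing rule proposed in \cite{LMSY} is
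\begin{equation}\label{eq:two}
s=R_1+\beta\sqrt{R_1}+o(\sqrt{R_1}),\qquad n=R_1/r+\gamma\sqrt{R_1/r}+o(\sqrt{R_1}).
\end{equation}
Their model is stable if and only if $R_1<R_{\max}(s,n)$, where the threshold depends on the patients only through $r$. Moreover, $R_{\max}(s,n)/s\to1$ under \eqref{eq:two} \cite[Propositions 1 and 3]{LMSY}. The interaction thus costs a vanishing fraction of capacity.

\medskip\noindent
\textbf{Visit-dependent times.}
In \cite{LMSY} all visits are statistically alike. An assessment, a procedure and a routine check need not take equally long, and to fit the model one averages over them. One might expect this to change the best values of $\beta$ and $\gamma$ but not the form of \eqref{eq:two}. We show that this expectation is false in general.

\subsection{Contributions}

We keep Poisson arrivals, independent exponential durations and First-Come-First-Served (FCFS) service, and let the means vary along a \emph{care pathway}. For $1\le s\le n$ we obtain the following.
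\begin{itemize}
\item Every pathway is stable if $R_1/s+R_2/n<1$ (\S\ref{sec:bound}). This is the easy direction, and it follows a classical argument.
\item Our main result is that the constant $1$ is best possible for every $r$ (\S\ref{sec:main}). Given $\alpha>0$, a single pathway is unstable whenever $R_1/s+R_2/n>1+\alpha$. It does not depend on the arrival rate, on $s$ or on $n$.
\item Consequently, any rule that uses only $R_1$ and $R_2$ and is stable for all pathways needs a margin linear in the load. We identify the required margins exactly, to first order (\S\ref{sec:dim}).
\end{itemize}
These results do not contradict \cite{LMSY}; they show how far its capacity results can be extended. The pathway is a mathematical construction and is not fitted to hospital data.

\section{Literature review}

De V\'ericourt \& Jennings \cite{VJ} analyzed a ward whose beds are always full, and Yom-Tov \& Mandelbaum \cite{YM} introduced the Erlang-R model, which has no bed constraint. The model of \cite{LMSY} combines external arrivals with such a constraint. Huang et al.\ \cite{HCM} allow service times to depend on the stage of treatment, in an emergency department model without a bed constraint. We study stability through the saturated system, an approach that goes back at least to Lavenberg \cite{Lav}.

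For $s=1$, our sufficient condition corresponds to the pessimistic throughput bound of operational analysis \cite[Ch.~5]{LZGS}. Holtman \& Gunther \cite{HG} associate that bound with customers who all queue at the same time. The argument behind it is also that of Graham's bound for list scheduling \cite{Gra}. What has to be shown here is that such synchrony can arise by itself under FCFS and dominate the stationary regime, although patients have independent durations and the number of servers grows with the number of patients.

\medskip\noindent
\textbf{Instability and synchronization.}
Bramson \cite{Bra1,Bra2} and Seidman \cite{Sei} showed that open FCFS networks can be unstable at subcritical loads. From Bramson's examples we borrow the use of many quick visits to hold a customer back. Whitt \cite{Whi} found large fluctuations in a deterministic FCFS network, and Harrison \& Nguyen \cite{HN} gave closed priority networks that lose throughput. These examples have several single-server stations, whereas ours has one pool of servers and a pure delay.

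Rybko et al.\ \cite{RSV} exhibit coherent oscillations in large closed priority networks. Ao et al.\ \cite{ADLS} find synchronized cycles, driven by evictions, in memory-constrained language model serving. Our merging of patients into one group is in the spirit of pulse-coupled oscillators \cite{MS}, and we compare entrance and exit probabilities in the manner of Freidlin \& Wentzell \cite{FW}. We know of no earlier result that determines the worst-case stability region of the present model, or shows that \eqref{eq:two} can fail at first order.

\section{Models and performance measures}

\subsection{Care pathways}

A \emph{pathway} consists of finitely many service classes and content classes, each with a positive mean, and a transient Markov routing rule. A patient starts in a random service class, alternates between service and content classes, and leaves after a service. Given the routes, all durations are independent and exponential. The model of \cite{LMSY} has one class of each kind.

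Patients arrive at Poisson rate $\lambda$ and keep their bed from admission to discharge. There are $s$ nurses and $n$ beds, with $1\le s\le n$. Both queues are FCFS, and every request for a nurse, including that of a newly admitted patient, joins the back of the needy queue. We choose the time unit so that a patient's expected total service time and expected total content time are $r$ and $1-r$. Then
\[
R_1=\lambda r,\qquad R_2=\lambda(1-r).
\]
Let $H$, $Q_1$ and $Q_2$ count the holding, needy and content patients, and let $B=\min\{Q_1,s\}$ count the busy nurses. The state of the system consists of $H$, the classes of the admitted patients and the order of the needy queue. We call the system \emph{stable} if the empty state is positive recurrent. We call it \emph{unstable} if $\liminf_{t\to\infty}H(t)/t>0$ almost surely, from every initial state.

\subsection{The saturated ward}

In the \emph{saturated ward} each discharged patient is replaced at once. This is a finite Markov chain, and it describes the ward as long as $H>0$. Our main performance measure is
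\[
U=\frac Bs+\frac{Q_2}n\le 2 .
\]
If $\vartheta$ is the admission rate under a stationary distribution of the saturated ward, then Little's law gives $\E B=\vartheta r$ and $\E Q_2=\vartheta(1-r)$. Hence
\begin{equation}\label{eq:little}
\E U=\vartheta\Big(\frac rs+\frac{1-r}n\Big),\qquad \vartheta\le\min\{s/r,\,n\}.
\end{equation}

\begin{remark}\label{rem:bcmp}
Suppose that all service classes have the same mean, or that FCFS is replaced by processor sharing. The saturated ward is then a product-form network \cite{BCMP,Kel}, with $\P(Q_1=j)$ proportional to $r^j(1-r)^{n-j}/\big((n-j)!\prod_{i=1}^j\min\{i,s\}\big)$. In both cases $r\vartheta=R_{\max}(s,n)$, whatever the rest of the pathway. The loss found below therefore needs both FCFS and unequal service means.
\end{remark}

\subsection{A stability bound for all pathways}\label{sec:bound}

When all beds are occupied, either $B=s$ or $B+Q_2=n$. In both cases $U\ge1$, which leads to the following guarantee.

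\begin{proposition}\label{prop:stable}
For every pathway, the system is stable if $R_1/s+R_2/n<1$.
\end{proposition}

The proof is in Appendix \ref{app:stable}. For $s=n$, and in the limit $n\to\infty$, the condition reduces to the usual load condition for the one remaining resource. Under \eqref{eq:two}, however, its left-hand side tends to $2-r$, so for the model of \cite{LMSY} it is very conservative.

\section{Sharpness of the bound}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $r\in(0,1)$ and $\alpha>0$. There is a pathway with needy fraction $r$ and a bounded number of visits such that, for all $\lambda>0$ and all $1\le s\le n$, the system is unstable whenever
\[
\frac{R_1}s+\frac{R_2}n>1+\alpha .
\]
\end{theorem}

We derive this in Appendix \ref{app:main} from the next result, which is proved in Appendix \ref{app:sat}.

\begin{theorem}\label{thm:sat}
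Let $r\in(0,1)$ and $\alpha>0$. There is a pathway with needy fraction $r$ and a bounded number of visits such that, for all $1\le s\le n$, every stationary distribution of the saturated ward satisfies $1\le\E U\le1+\alpha$.
\end{theorem}

\subsection{Construction of the pathway}\label{sec:con}

Choose $\e>0$ with $1/\e$ an integer and $\e\le\min\{r/10,\,(1-r)/10,\,\alpha r/6\}$. Then $\e\le1/20$. Set
\[
\zeta=\e^2,\qquad d=\e^5,\qquad b=\e^9,\qquad T=2+\frac1\e+\frac4b,\qquad \eta=\Big(\frac{\zeta}{800(T+1)}\Big)^{1/\zeta}.
\]
The only further parameter is a large integer $K$, which is chosen last.

\medskip\noindent
\textbf{Types.}
On admission each patient independently draws a type $(I,c)$. The \emph{cut} $c$ is uniform on $\{b,2b\}$ and independent of the \emph{acute interval} $I$.
\begin{itemize}
\item With probability $1-\eta$ she is \emph{regular}, and $I=[5b,5b+a]$.
\item Otherwise she is \emph{special}, and $I$ is chosen uniformly from the empty set and the intervals $[kd,(k+2)d]$, $k=1,\dots,1/d-3$.
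\end{itemize}
We choose $a$ so that the mean length of $I$ is $r$. Since $2d<r$ and $\eta\le\e$, we have $r\le a\le r+2\e$. In particular $I\subset[5b,1-5b]$ for every type. Each special choice of $I$ has probability at least $\eta d$.

\medskip\noindent
\textbf{Levels and cycles.}
The patient passes through levels $k=1,\dots,K$. Level $k$ is \emph{acute} if $(k-1)/K\in I$. Its \emph{rank} is
\[
\rho=\begin{cases}k,&\text{if }(k-1)/K\ge c,\\ K,&\text{otherwise.}\end{cases}
\]
A level of rank $\rho$ consists of $K^{3\rho}$ \emph{cycles} of nominal length $h_\rho=K^{-3\rho-1}$, so each level has nominal length $1/K$. A cycle is a service followed by a content period. Their respective means are
\[
\big((1-1/K)h_\rho,\ h_\rho/K\big)\ \text{ in an acute level},\qquad \big(h_\rho/K,\ (1-1/K)h_\rho\big)\ \text{ in any other level}.
\]
The last content period of the stay is omitted. As $K\to\infty$, the expected total service and content times tend to $r$ and $1-r$. We multiply all service means by one factor and all content means by another to make these values exact. Both factors tend to $1$.

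\subsection{How the pathway works}

We describe the mechanism informally. While one patient waits, FCFS lets every other patient advance by at most one cycle. Cycles of a higher rank are much shorter, so FCFS acts almost as a priority rule in favor of low ranks. Within a group of patients admitted at about the same time, congestion therefore stops the leaders and lets the others catch up. A ward that forms one such group alternates between two phases. In one, nearly everybody is needy and $Q_2/n$ is small. In the other, nearly everybody is content and $B/s$ is small. In both, $U$ is close to $1$.

It remains to make this behavior dominate the stationary distribution at every size. The special types provide a way into synchrony from any state, with probability at least $e^{-C_1n}$. They provide no comparable way out, since no sequence of types can quickly disperse a group. Finally, in a large ward some beds will always drift away from the group. The random cut ensures that they are collected again.

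\section{Dimensioning}\label{sec:dim}

\begin{corollary}\label{cor}
Fix $r\in(0,1)$ and let $\lambda\to\infty$.
\begin{enumerate}
\item[(i)] There is a pathway with needy fraction $r$ such that, for any fixed $\beta$ and $\gamma$, the system staffed by \eqref{eq:two} is unstable for all large $\lambda$.
\item[(ii)] Let $s\le n$ satisfy $s/R_1\to x$ and $n/(R_1+R_2)\to y$, with $x,y\in(0,\infty)$. If $1/x+(1-r)/y<1$, then for large $\lambda$ every pathway with needy fraction $r$ is stable. If $1/x+(1-r)/y>1$, then some such pathway is unstable for all large $\lambda$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:main}. For $x=y$ the critical factor is $2-r$. At the needy fractions of the two case studies in \cite{LMSY}, $r=0.301$ and $r\approx0.09$, it is about $1.70$ and $1.91$. Placing the whole margin on one resource is more costly still in that resource. If $x=1$, no finite $y$ suffices. If $y=1$, one needs $x\ge1/r$, which is asymptotically one nurse per bed.

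\begin{insight}
Under FCFS, the offered loads alone cannot certify that a large ward with $s/n\approx r$ can run near full utilization. Such a certificate needs more information on the pathway, or a different service discipline, as in Remark \ref{rem:bcmp}.
\end{insight}

\section{Conclusions and future research}

For the restricted Erlang-R model with holding and visit-dependent exponential times, the set of loads that are stable for every pathway is $R_1/s+R_2/n<1$, up to its boundary. Three questions remain open. First, the number of visits and the ratio of the service means in our example are enormous, and we do not know the worst case when they are bounded. Second, instability is a long-run property, and our bound on the time until synchrony sets in is exponential in $n$. It may set in much sooner under \eqref{eq:two}. Third, the argument needs beds to be refilled at once, so it does not cover the model with blocking.

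\appendix

\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

Give each patient present a weight equal to her expected remaining service time divided by $s$, plus her expected remaining content time divided by $n$. A holding patient has weight $r/s+(1-r)/n$. Let $V$ be the total weight. Arrivals contribute $R_1/s+R_2/n$ to the drift of $V$. Each patient in service contributes $-1/s$, each content patient contributes $-1/n$, and an admission leaves $V$ unchanged in expectation. The drift is therefore $R_1/s+R_2/n-U$. Only finitely many states have a free bed, and $U\ge1$ in all others. Since the empty state is reachable from every state, Foster's criterion shows that it is positive recurrent. \qed

\section{Proof of Theorem \ref{thm:sat}}\label{app:sat}

We use the pathway of \S\ref{sec:con}. The bound $U\ge1$ was noted in \S\ref{sec:bound}. By \eqref{eq:little}, $\E U\le1+\e/r$ if $s\le\e n$, and $\E U\le1/(1-\e)$ if $s\ge(1-\e)n$. Both bounds are at most $1+\alpha$, so from now on we assume
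\begin{equation}\label{eq:range}
\e n\le s\le(1-\e)n .
\end{equation}

We label the beds and observe the saturated ward $X(t)$ on $[0,T]$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, \emph{uniformly} in $s$, $n$, the initial state, and all beds, times and realizations that satisfy the stated hypotheses. Likewise, ``$K$ large'' never depends on $s$ or $n$. A property holds at \emph{nearly all} times if it fails on a set of Lebesgue measure $o(1)$.

The \emph{age} of a bed is the total nominal length of the cycles that its present patient has completed, and lies in $[0,1)$. The \emph{phase} $\theta_i(t)$ of bed $i$ is its age, plus its number of discharges in $(0,t]$, plus an integer offset that we are free to choose. \emph{Stay $m$} of the bed is the patient present while $\theta_i\in[m,m+1)$. A bed is acute if its present level is, and $\rho_i(t)$ is the rank of that level. Put $\chi_i(t)=1$ if its patient is waiting for a nurse. Otherwise put $\chi_i(t)=0$ and say that the bed \emph{runs}.

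We first state five lemmas, then prove them, and then combine them.

\begin{lemma}\label{lem:good}
Each bed can be declared good or bad so that, given the initial state and all types, the beds are bad independently with probability $o(1)$, and all good beds $i,j$ satisfy the following.
\begin{enumerate}
\item[(G1)] $\theta_i(t')-\theta_i(t)=\int_t^{t'}(1-\chi_i)+o(1)$ for $0\le t\le t'\le T$.
\item[(G2)] Bed $i$ spends time $o(1)$ in service while not acute, and time $o(1)$ content while acute.
\item[(G3)] $\int_0^T\chi_i(1-\chi_j)\,1\{\rho_i<\rho_j\}\,dt=o(1)$.
\end{enumerate}
In particular, for fixed $\delta,C>0$ and $K$ large,
\begin{equation}\label{eq:bad}
\P(\text{more than $\delta n$ beds are bad})\le e^{-Cn}.
\end{equation}
\end{lemma}

A \emph{core} is a set of at least $(1-\e/2)n$ good beds. The next two lemmas are sample-path statements.

\begin{lemma}\label{lem:core}
Let $S$ be a core.
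\begin{enumerate}
\item[(i)] At every time, at least $\e n/2$ beds of $S$ run.
\item[(ii)] At nearly all times when no bed of $S$ is acute, nobody in the ward waits.
\item[(iii)] At nearly all times when all beds of $S$ are acute, at least $\e n/4$ of them wait.
\end{enumerate}
\end{lemma}

The \emph{spread} of $S$ is $D(t)=\max_{i,j\in S}(\theta_j(t)-\theta_i(t))$. We call $S$ \emph{aligned} if all its phases have the same integer part and each of its beds has rank equal to its level number. We call $S$ \emph{orderly} on a time interval if, at nearly all times in it, either nobody waits or $S$ is aligned.

\begin{lemma}\label{lem:contract}
Let $S$ be a core and $0\le t_0\le t_1\le T$.
\begin{enumerate}
\item[(i)] If $S$ is orderly on $[t_0,t_1]$, then $D(t_1)\le D(t_0)+o(1)$.
\item[(ii)] Suppose in addition that there are a core $A\subset S$, an integer $m$ and $u\in[0,t_1-t_0-d]$ such that
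\[
[\theta_i(t_0)+u,\ \theta_i(t_0)+u+d]\subset m+I_i\qquad\text{for all }i\in A,
\]
where $I_i$ is the acute interval of stay $m$ of bed $i$. Then $D(t_1)\le(D(t_0)-6b)^++o(1)$.
\item[(iii)] If $D(t_0)\le3b/2$, then $S$ is orderly on $[t_0,T]$.
\end{enumerate}
\end{lemma}

Let $\cS(z,\xi)$ be the set of states in which all but at most $zn$ beds have their ages in one arc of length $\xi$ of the circle $\mathbb R/\mathbb Z$. Put $\cS_0=\cS(\zeta,b/2)$ and $\cS_*=\cS(3\zeta/2,b)$.

\begin{lemma}\label{lem:enter}
There is a constant $C_1$, depending only on $\e$, such that for $K$ large and every state $x$,
\[
\P_x(X(T)\in\cS_0)\ge e^{-C_1n}.
\]
\end{lemma}

\begin{lemma}\label{lem:stay}
Fix $\delta\in(0,\zeta]$ and $C>0$. For $K$ large the following hold.
\begin{enumerate}
\item[(i)] If $x\in\cS(z,\xi)$ with $z\le3\zeta/2$ and $\xi\le b$, then $\P_x(X(T)\notin\cS(z+\delta,\xi+\delta))\le e^{-Cn}$.
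\item[(ii)] If $x\in\cS_*$, then $\E_x\,T^{-1}\int_0^TU(t)\,dt\le1+5\e$.
\item[(iii)] If $x\in\cS_*$, then $\P_x(X(T)\notin\cS_0)\le e^{-\zeta n/100}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:good}}

Give each bed its own independent sequences of types and of standard exponential variables. Every service or content duration, including the residual one at time $0$, is its mean multiplied by the next such variable. List these durations for the present patient and the next $T+2$ patients of the bed. Call the bed good if:
\begin{enumerate}
\item[(a)] all exponential variables used in the list are at most $K^2$;
\item[(b)] every partial sum of the list is within $1/K$ of its mean, given the types;
\item[(c)] the service times in non-acute levels and the content times in acute levels add up to at most $K^{-1/2}$.
\end{enumerate}
The list has at most $2(T+3)K^{3K+1}$ entries, so (a) fails with probability $o(1)$. The sum of their variances is $O(K^{-4})$, so (b) fails with probability $o(1)$ by Kolmogorov's inequality. The sum in (c) has mean $O(1/K)$, so Markov's inequality applies. If $p_K\to0$ bounds the probability of being bad, then the left-hand side of \eqref{eq:bad} is at most $2^np_K^{\delta n}$, which proves \eqref{eq:bad}.

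By (a), a cycle of rank $\rho$ has running time at most $2K^2h_\rho=2K^{1-3\rho}=o(1)$. The partial sums of the means agree with those of the nominal lengths up to $o(1)$. Thus (b) gives (G1), and it also shows that the list is not exhausted by time $T$. Property (G2) follows from (c).

For (G3), consider one wait of bed $i$, starting at time $t$ (or in progress at $t=0$). Each cycle begins with a request for a nurse. By FCFS, no request made after $t$ enters service before this wait ends. So during the wait, bed $j$ can run only in the cycle it occupied at time $t$. For $\rho<K$ each patient has at most one level of rank $\rho$, and so bed $i$ has at most $(T+3)K^{3\rho}$ waits at that rank. The integral in (G3) is therefore at most
\[
\sum_{\rho=1}^{K-1}(T+3)K^{3\rho}\cdot2K^{1-3(\rho+1)}\le\frac{2(T+3)}K .
\]
This proves Lemma \ref{lem:good}. \qed

\subsection{Proof of Lemma \ref{lem:core}}

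If anybody waits, then $s$ patients are in service. By \eqref{eq:range}, at least $\e n/2$ of them are in $S$. This gives (i). By (G2), the beds of $S$ receive total service $n\cdot o(1)$ while not acute, which then gives (ii). Also by (G2), at nearly all times fewer than $\e n/4$ beds of $S$ are both acute and content. At least $|S|-s\ge\e n/2$ beds of $S$ are not in service, and (iii) follows. \qed

\subsection{Proof of Lemma \ref{lem:contract}}

\textbf{Part (i).} For $i\in S$ put
\[
x_i(t)=\theta_i(t_0)+\int_{t_0}^t(1-\chi_i),\qquad w_i=\int_{t_0}^{t_1}\chi_i .
\]
By (G1), $x_i=\theta_i+o(1)$. When $S$ is aligned, $\theta_j-\theta_i\ge1/K$ implies $\rho_j>\rho_i$. Orderliness and (G3) thus provide $\kappa=o(1)$ such that, for all $i,j\in S$,
\begin{equation}\label{eq:inv}
\int_{t_0}^{t_1}\chi_i(1-\chi_j)\,1\{x_j-x_i>\kappa\}\,dt\le\kappa .
\end{equation}
The integrand bounds the derivative of $(x_j-x_i-\kappa)^+$ from above almost everywhere. Hence
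\begin{equation}\label{eq:nonexp}
(x_j-x_i)(t_1)\le(x_j-x_i)^+(t)+2\kappa,\qquad t_0\le t\le t_1 .
\end{equation}
Taking $t=t_0$ proves (i).

\medskip\noindent
\textbf{Part (ii).} During the time interval $[t_0+u,t_0+u+d]$, the function $x_i$ passes through all values in $[\theta_i(t_0)+u,\ \theta_i(t_0)+u+d-w_i]$. By the hypothesis and (G2), each $i\in A$ is then in service for a time of at least $d-w_i-o(1)$. The nurses supply at most $sd$, so
\begin{equation}\label{eq:forced}
\frac1n\sum_{i\in S}w_i\ge\frac{(|A|-s)d}n-o(1)\ge\frac{\e d}2-o(1).
\end{equation}

Let $f$ and $l$ be the beds of $S$ with the largest and smallest value of $x_i(t_1)$. Put $D_1=(x_f-x_l)(t_1)=D(t_1)+o(1)$ and $\Delta=D(t_0)-D_1$. If $D_1\le6\kappa$ we are done, so assume $D_1>6\kappa$. For every $j\in S$, \eqref{eq:nonexp} gives
\begin{align*}
w_f-w_j&=(x_f-x_j)(t_0)+(x_j-x_l)(t_1)-D_1\\
&\le(x_f-x_j)(t_0)+(x_j-x_l)^+(t_0)+2\kappa-D_1\le\Delta+2\kappa .
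\end{align*}
In the same way $w_j-w_l\le\Delta+2\kappa$.

Write $\|\cdot\|$ for the norm of $L^1[t_0,t_1]$. If $(x_j-x_i)(t_1)>3\kappa$, then $x_j-x_i>\kappa$ on the whole interval by \eqref{eq:nonexp}. In that case \eqref{eq:inv} gives $\|\chi_j-\chi_i\|\le w_j-w_i+2\kappa$. At time $t_1$, every $j\in S$ is more than $3\kappa$ away from $f$ or from $l$. So $\chi_j$ is within $\Delta+4\kappa$ of $\chi_f$ or of $\chi_l$, and these two are within $\Delta+4\kappa$ of each other. Therefore
\[
\|\chi_i-\chi_j\|\le3(\Delta+4\kappa)\qquad\text{for all }i,j\in S .
\]
On the other hand, Lemma \ref{lem:core}(i) gives, at every time,
\[
\sum_{i,j\in S}|\chi_i-\chi_j|=2\sum_{i\in S}\chi_i\sum_{j\in S}(1-\chi_j)\ge\e n\sum_{i\in S}\chi_i .
\]
Integrating and using \eqref{eq:forced}, we find $\Delta\ge\e^2d/6-o(1)$. Since $\e^2d/6\ge6b$, this proves (ii).

\medskip\noindent
\textbf{Part (iii).} Let $t'$ be the first time after $t_0$ at which $D>2b$, or $T$ if there is none. Suppose that some bed of $S$ is acute at a time in $[t_0,t')$. Its age lies in $[5b,1-5b+1/K]$. All phases in $S$ then have the same integer part, and all ages are at least $3b$, so $S$ is aligned. At the remaining times Lemma \ref{lem:core}(ii) applies. Thus $S$ is orderly on $[t_0,t']$, and (i) gives $D(t')\le3b/2+o(1)<2b$. Hence $t'=T$. \qed

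\subsection{Proof of Lemma \ref{lem:enter}}

We bound transition probabilities over $1+1/b$ successive time intervals and multiply the bounds by the Markov property. For each interval we restart the clock. We prescribe a special choice of $I$ for the next $T+2$ patients of every bed, and we require all beds to be good. This has probability at least $q^n$, where $q=(\eta d)^{T+2}/2$. Call a state \emph{calm} if all patients present have $I=\emptyset$.

\medskip\noindent
\textbf{Reaching a calm state.} The first interval has length $2+1/\e$, and all new patients get $I=\emptyset$. The total service delivered is at most $(1+o(1))n$. All nurses are busy whenever somebody waits, so each bed waits for at most $1/\e+o(1)$ in total. It thus runs for at least $2-o(1)$ and discharges its initial patient. The resulting state is calm.

By averaging, some open arc of length $\zeta$ now contains at most $\zeta n$ ages. Let $S$ consist of the other beds. Then $|S|\ge(1-\zeta)n$, and with suitable offsets $S$ has spread at most $1-\zeta$.

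\medskip\noindent
\textbf{Reducing the spread.} Each further interval has length $4$. Suppose it starts in a calm state with $D(0)\le1-\zeta/2$. Choose $u\in[1,2]$ and an integer $m$ such that
\[
y_i:=\theta_i(0)+u-m\in[\zeta/4,\,1-\zeta/4]\qquad\text{for all }i\in S .
\]
Since $u\ge1$, stay $m$ of these beds has not yet begun. Give it the interval $I_i=[kd,(k+2)d]$ with $k=\lfloor y_i/d\rfloor$, so that
\[
[y_i,y_i+d]\subset I_i\subset[y_i-d,y_i+2d].
\]
All other new patients get $I=\emptyset$.

The total service is now at most $(2d+o(1))n$, so each bed waits for at most $2d/\e+o(1)$. Hence $|\theta_i(t)-\theta_i(0)-t|\le3d/\e$ for all $i$ and all $t\le4$. A bed can therefore be acute only when $|t-u|\le4d/\e$. At such times, for every $j\in S$,
\[
|\theta_j(t)-m-y_j|\le7d/\e\le\zeta/8 .
\]
Since $\zeta/8>3b$, the set $S$ is then aligned. Together with Lemma \ref{lem:core}(ii), this shows that $S$ is orderly on $[0,4]$. Lemma \ref{lem:contract}(ii) with $A=S$ gives $D(4)\le(D(0)-6b)^++o(1)$. At time $4$ all phases in $S$ exceed $m+1$, so the state is calm again.

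After $1/b$ such intervals the total time is $T$, and the spread of $S$ is $o(1)$. The state then lies in $\cS_0$. The lemma follows with $C_1=(1+1/b)\log(1/q)$. \qed

\subsection{Proof of Lemma \ref{lem:stay}}

\textbf{Part (i).} If at most $\delta n$ beds are bad, the good beds in the initial arc form a core. By Lemma \ref{lem:contract}(iii) and (i), its spread at time $T$ is at most $\xi+o(1)$. Now use \eqref{eq:bad}. Note that this argument puts no condition on the types.

\medskip\noindent
\textbf{Preparation for (ii) and (iii).} Let $x\in\cS_*$. Fix a set $G$ of at least $(1-3\zeta/2)n$ beds with spread at most $b$, and choose the offsets so that $\max_{i\in G}\theta_i(0)\in[-1,0)$. No stay $m\ge0$ of these beds has begun. Let $F$ be the event that
\begin{itemize}
\item at most $\zeta n/8$ beds are bad, and
\item for each $m=0,\dots,T$, at most $\zeta n$ beds of $G$ have a special stay $m$.
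\end{itemize}
The second condition fails with probability at most $(T+1)(2\eta^\zeta)^n\le(\zeta/400)^n$. With \eqref{eq:bad}, for $K$ large,
\begin{equation}\label{eq:F}
\P_x(F^c)\le(\zeta/200)^n .
\end{equation}

On $F$, let $S$ be the set of good beds in $G$, and let $A_m\subset S$ consist of those whose stay $m$ is regular. Then $|A_m|\ge(1-3\zeta)n$, so all these sets are cores. By Lemma \ref{lem:contract}, $S$ has spread at most $b+o(1)$ throughout. Let $\bar\theta$ be the mean phase of $S$. By Lemma \ref{lem:core}(i) and (G1),
\begin{equation}\label{eq:speed}
\bar\theta\text{ spends time at most }2\ell/\e+o(1)\text{ in any interval of length }\ell .
\end{equation}

\medskip\noindent
\textbf{Part (ii).} Work on $F$. Discard the times at which $\bar\theta<0$, and those at which $\bar\theta$ is within $2b$ of $m+5b$ or $m+5b+a$ for some $m\in\{0,\dots,T\}$. By \eqref{eq:speed}, their measure is at most
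\[
\frac2\e\big(2+8b(T+1)\big)+o(1)\le\frac{\e T}2 .
\]
At any other time put $m=\lfloor\bar\theta\rfloor$. Either all beds of $A_m$ are acute or none is. (A bed of $A_m$ that is in an adjacent stay has its age within $b+o(1)$ of $0$ or $1$, and is not acute.)

In the first case $Q_2\le3\zeta n$, apart from good beds that are acute and content. In the second case $B\le3\zeta n\le3\e s$, apart from good beds that are in service and not acute. By (G2) and \eqref{eq:range}, these exceptions contribute $o(1)$ to $\int U$. Without them, $U\le1+3\e$ in both cases. As $U\le2$ always, we get $T^{-1}\int_0^TU\le1+4\e$ on $F$. Part (ii) now follows from \eqref{eq:F}.

\medskip\noindent
\textbf{Part (iii).} We first record a consequence of Lemma \ref{lem:contract}. On $F$, for $t\le T-2$,
\begin{equation}\label{eq:collapse}
\text{a core $S'\supset S$ with spread at most $3b/2$ at time $t$ has spread $o(1)$ on $[t+2,T]$.}
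\end{equation}
Indeed, $S'$ is orderly on $[t,T]$ by Lemma \ref{lem:contract}(iii). Let $m\ge0$ be the least integer for which $u:=m+5b-\min_{i\in S}\theta_i(t)\ge0$. Then $m\le T$ and $u\le1+6b$, and Lemma \ref{lem:contract}(ii) applies with $A=A_m$. In particular $S$ itself has spread $o(1)$ on $[2,T]$. It remains to collect enough of the beds outside $G$.

\smallskip
\emph{Lucky beds.} Let $\tau$ be the first time at which more than half of the beds in $G$ have begun stay $3$, or $T$ if this is earlier. It is a stopping time. On $F$, most beds of $G$ belong to $S$, so $2<\tau<T$ by (G1) and \eqref{eq:speed}, and all phases in $S$ equal $3+o(1)$ at time $\tau$.

For $j\notin G$, choose the offset so that $\theta_j(\tau)\in[3,4)$, and put $y_j=\theta_j(\tau)+5b-4$. Let $c_j$ be the cut of stay $4$ of bed $j$, which is its first admission after $\tau$. Call $j$ \emph{lucky} if $|c_j-y_j|\ge b/2$. At least one of the two possible cuts qualifies. Given the history of the process up to $\tau$, the $c_j$ are independent and uniform. There are at most $3\zeta n/2$ beds outside $G$, so Hoeffding's inequality gives
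\begin{equation}\label{eq:luck}
\P_x(\text{more than $7\zeta n/8$ beds outside $G$ are unlucky})\le e^{-\zeta n/48}.
\end{equation}
This estimate is not conditioned on $F$.

\smallskip
\emph{Capture.} We claim that on $F$, every good lucky bed $j$ has $\theta_j(T)=\bar\theta(T)+o(1)$ modulo $1$. By \eqref{eq:collapse} applied to $S\cup\{j\}$, it suffices that $\theta_j$ comes within $b$ of $\bar\theta$, modulo $1$, at some time in $[2,T-2]$.

For $3\le m\le3+1/\e$, let $t_m$ and $t_m'$ be the first times at which $\bar\theta\ge m+5b$ and $\bar\theta\ge m+5b+a$. By \eqref{eq:speed}, all these times are less than $T-3$. Since $S$ has spread $o(1)$, \eqref{eq:speed} and Lemma \ref{lem:core}, applied to the cores $A_m$, give two facts.
\begin{enumerate}
\item[(a)] At nearly all times in $[\tau,t_3]$ and in $[t_m',t_{m+1}]$, nobody waits. So $\theta_j-\bar\theta$ changes by $o(1)$ on each of these intervals.
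\item[(b)] At nearly all times in $[t_m,t_m']$, at least $\e n/4$ beds of $A_m$ wait.
\end{enumerate}
By (a), $\theta_j(t_3)=4+y_j+o(1)$. Since $j$ is lucky, there are two cases.

Suppose first that $y_j\ge c_j+b/2$, and recall that $y_j<5b$. At time $t_3$, bed $j$ has passed its cut. Lower its offset by one. Then $S\cup\{j\}$ has spread at most $5b+o(1)$ at time $t_3$ and is aligned throughout $[t_3,t_3+b+d]$. Lemma \ref{lem:contract}(ii), with $A=A_3$ and $u=b$, reduces the spread to $o(1)$, as required.

Suppose next that $y_j\le c_j-b/2$. Assume for a contradiction that $\theta_j$ never comes within $b$ of $\bar\theta$ during $[\tau,t'_{3+1/\e}]$. Since $\theta_j(\tau)\ge\bar\theta(\tau)-o(1)$ and phases have jumps of size $o(1)$, the lead $\theta_j-\bar\theta$ exceeds $b$ throughout.

Consider the part of $[t_3,t_3']$ in which $\theta_j<4+c_j$. There bed $j$ has a higher rank than every bed of $A_3$: either it is at a later level of stay $3$, or it is in stay $4$ before its cut and has rank $K$. Summing (G3) over $i\in A_3$ and using (b), we see that $j$ runs for a time $o(1)$ in this part. It starts at least $b/2-o(1)$ below $4+c_j$, so by (G1) this part is all of $[t_3,t_3']$. The lead therefore falls by $a-o(1)$.

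At time $t_4$ the lead is thus less than $1-a$, which implies $\theta_j(t_4)<5$. For $m\ge4$ the same argument now applies inductively on $[t_m,t_m']$, whatever the later cuts are, with $m+1+b$ in place of $4+c_j$. The lead falls by $a-o(1)$ each time. Since $a\ge10\e$, it is negative after $1/\e$ repetitions. This contradiction proves the claim.

\smallskip
\emph{Conclusion.} Suppose that $F$ occurs and the event in \eqref{eq:luck} does not. Then all but at most $\zeta n/8+7\zeta n/8$ beds have their ages in an arc of length $o(1)$ at time $T$, so $X(T)\in\cS_0$. By \eqref{eq:F} and \eqref{eq:luck},
\[
\P_x(X(T)\notin\cS_0)\le\big(e^{-\zeta/48}+\zeta/200\big)^n\le e^{-\zeta n/100}.
\]
This proves Lemma \ref{lem:stay}. \qed

\subsection{The stationary distribution}

Choose an integer $M$ with $\zeta M/100\ge C_1+\log(2/\e)$, and put
\[
C=C_1+\log(2M/\e),\qquad\delta=\frac b{2M}.
\]
These constants depend only on $\e$. Now fix $K$ so large that Lemmas \ref{lem:enter} and \ref{lem:stay} hold. This fixes the pathway, independently of $s$ and $n$.

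For $0\le k\le M$ let $\cS_k=\cS(\zeta+k\delta,\,b/2+k\delta)\subset\cS_*$. Start the chain $Y_k=X(kT)$ in $\cS_0$, and let $\sigma\ge1$ be its return time to $\cS_0$. If the chain leaves $\cS_*$ before time $\sigma$, then one of two things has happened. Either $Y_k\in\cS_k$ and $Y_{k+1}\notin\cS_{k+1}$ for some $k<M$, or $Y_k\in\cS_k\setminus\cS_0$ for all $k=1,\dots,M$. By Lemma \ref{lem:stay}(i) and (iii), the probability of this is at most
\[
Me^{-Cn}+e^{-\zeta Mn/100}\le\e\,e^{-C_1n}.
\]
By Lemma \ref{lem:enter}, the expected number of steps needed to reach $\cS_0$ from any state is at most $e^{C_1n}$. For any stationary distribution $\pi$, decomposing into excursions from $\cS_0$ therefore gives
\[
\pi(\cS_*^c)=\sum_{x\in\cS_0}\pi(x)\,\E_x\sum_{k=0}^{\sigma-1}1\{Y_k\notin\cS_*\}\le\e .
\]
Finally, by stationarity, Lemma \ref{lem:stay}(ii) and $U\le2$,
\[
\E_\pi U=\E_\pi\,\frac1T\int_0^TU(t)\,dt\le1+5\e+\pi(\cS_*^c)\le1+6\e\le1+\alpha .
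\]
This proves Theorem \ref{thm:sat}. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

Take the pathway of Theorem \ref{thm:sat} and suppose that $R_1/s+R_2/n>1+\alpha$. The saturated ward is a finite Markov chain. From any initial state, its long-run admission rate therefore exists almost surely and equals the rate $\vartheta$ of some stationary distribution. By \eqref{eq:little},
\[
\vartheta\le\frac{1+\alpha}{r/s+(1-r)/n}<\lambda .
\]
Let $Z(t)$ be the number of Poisson arrivals in $[0,t]$ minus the number of admissions to the saturated ward. Then $Z(t)/t$ has a positive limit, so $\inf_tZ(t)>-\infty$ almost surely. Choose $h\ge1$ such that $\P(\inf_tZ(t)>-h)\ge1/2$ for each of the finitely many initial states of the ward.

Start the holding model with $H(0)\ge h$. Until the holding queue empties, it can be coupled with the saturated ward so that $H(t)=H(0)+Z(t)$. With probability at least $1/2$ the queue never empties, and then it grows linearly. The set $\{H<h\}$ is finite and can be left from each of its states by a run of arrivals, so the process leaves it almost surely. By the strong Markov property, one of the successive attempts from $\{H\ge h\}$ succeeds almost surely. Hence $\liminf_{t\to\infty}H(t)/t>0$, which proves Theorem \ref{thm:main}.

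In Corollary \ref{cor}(ii), $R_1/s+R_2/n\to L:=1/x+(1-r)/y$. If $L<1$, apply Proposition \ref{prop:stable}. If $L>1$, apply Theorem \ref{thm:main} with $\alpha=(L-1)/2$. Under \eqref{eq:two} we have $x=y=1$, and $s\le n$ for large $\lambda$. So the pathway with $\alpha=(1-r)/2$ proves (i) for all $\beta$ and $\gamma$. \qed

\end{document}
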